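# Uncertainty Quantification via Projection Posterior for Supersmooth Deconvolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study credible intervals for the distribution function $F_0$ of $X$ in the model $Z=X+Y$, when the noise is normal, logistic, or Student with an odd number of degrees of freedom (Cauchy included). We assume that $F_0$ has a continuous positive density on a known compact interval. A Dirichlet posterior for the law of $Z$, with a sub-Gaussian base measure in the normal case, is projected onto the model in Kullback–Leibler divergence. We prove that equal-tailed credible intervals for $F_0(x)$ have at least nominal asymptotic coverage, without recalibration, for all $x$ outside a set of vanishing Lebesgue measure. No uniformly valid interval has length of smaller order. For normal noise, along a set of sample sizes of logarithmic density one, this coverage is exactly nominal, and the intervals cover either at nearly all points or at nearly none. For normal noise and a Lipschitz density, the support may be estimated. The proofs show that the error of a posterior draw is a sawtooth, which moves by half a period when the sampling fluctuations change sign.

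## 1 Introduction

A measurement is often the sum of a quantity of interest and an independent error with known law. Instrument readings and the estimated effects of empirical Bayes analysis are examples. One then wants an interval for the proportion of true values below a threshold.

Formally, we observe a sample $Z_1,\dots,Z_n$ from the law $G_0$ with density $g_0=g_{F_0}$, where $g_F(z)=\int k(z-t)\,dF(t)$ and the noise density $k$ is known. Gili and Jongbloed [9] put a prior $\mathrm{DP}(\alpha)$ on the law of the observations. With $\mathbb G_n$ the empirical measure, the posterior is
$$G\mid Z_1,\dots,Z_n\sim \mathrm{DP}(\alpha+n\mathbb G_n).$$
For one-sided noise whose density jumps at zero, they invert each draw by a Volterra resolvent and isotonize it. The limit is a functional of Brownian motions, and the credible intervals are correct after recalibration.

That construction depends on the jump. The usual measurement error laws have analytic densities, for which rates are logarithmic and standard estimators are dominated by bias [6]. There is then no evident reason why a posterior that reflects only sampling variation should cover the truth. We show that it does.

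Let $J$ be the support of $F_0$, a compact interval. We replace isotonization by the projection
$$\hat F_G\in\operatorname*{arg\,max}_{F}\int\log(g_F/k)\,dG, \tag{1.1}$$
taken over probability distributions on $J$. Each draw solves a concave maximization problem with no smoothing parameter. Let $I_{n,\tau}(x)$ be the closed interval between the posterior $\tau/2$ and $1-\tau/2$ quantiles of $\hat F_G(x)$.

Suppose that $F_0$ has a continuous positive density on $J$ and, for normal noise, that $\alpha$ is sub-Gaussian. The procedure has two properties.

(i) **Validity without calibration.** For normal, logistic and odd Student noise, $I_{n,\tau}(x)$ has asymptotic coverage at least $1-\tau$, outside a set of points $x$ whose measure tends to zero.

(ii) **Exactness for normal noise.** Along a set of sample sizes of logarithmic density one, the posterior concentrates near two functions lying on opposite sides of $F_0$. A single event, of limiting probability $1-\tau$, decides coverage at nearly all $x$.

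The exceptional set of points depends on $n$, and the results are not uniform in $F_0$. Section 3 removes the need to know $J$ when the noise is normal and the density is Lipschitz.

### Motivation and connections with the literature

The coverage theory of projection posteriors in [4, 9] concerns monotone problems with cube root rates. The draws (1.1) are a version of the weighted likelihood bootstrap [18], applied to the Kiefer–Wolfowitz estimator [16].

For normal mixtures, recent work on that estimator treats its number of atoms [11, 19], its adaptation to finite mixtures [11, 22] and its local Hellinger risk [10]. Jiang [13] proves sparsity and Hellinger rates under small random reweightings. Confidence statements about the mixing distribution have been obtained by optimization and explicit bias control [12], and by fiducial methods for discrete data [5]. We know of no earlier coverage theorem for posterior or bootstrap quantile intervals for $F_0(x)$ under the noise laws considered here, with $F_0$ continuous and nonparametric.

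The link between normal mixtures, moment spaces and quadrature goes back to Lindsay [17]. Wu and Yang [21] use it to obtain the minimax Wasserstein rate $\log\log n/\log n$. Our proofs also draw on Chebyshev systems [15], dual extremal problems in $H^\infty$ [7], and the Harish-Chandra–Itzykson–Zuber formula as used in [14].

## 2 Main results

We first give the limit of the posterior and then derive the coverage. After a translation and a change of scale, the assumptions read as follows.

**Condition 1.** $F_0$ has a density $f_0$ that is continuous and strictly positive on $J=[-a,a]$ and vanishes elsewhere.

**Condition 2.** The measure $\alpha$ is finite, and one of the following holds.

- **(N)** $k$ is standard normal, and $\int e^{cz^2}d\alpha(z)<\infty$ for some $c>0$.
- **(A)** $k$ is standard logistic, or $k(z)\propto(1+z^2)^{-\beta-1}$ for an integer $\beta\ge0$.

In case (N) put $\chi(x)=x/a$ and $\varpi=1$. In case (A), Lemma 6 provides a smooth increasing diffeomorphism $\chi:J\to[-1,1]$, a smooth weight $\varpi>0$ and a number $q\in(0,1)$. Write $\chi(x)=\cos\theta$ with $\theta\in[0,\pi]$, and $\zeta=e^{\mathrm i\theta}$. With $T_j$ the Chebyshev polynomials, set
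$$c_j(\nu)=\int\varpi\,T_j(\chi)\,d\nu .$$

For a finite measure $F$ on $J$, let $\mu_F$ be the symmetric measure on the unit circle with Fourier coefficients $c_{|j|}(F)$. The density $w$ of $\mu_{F_0}$, relative to normalized arc length, is $|\sin\theta|$ times a continuous positive function. Let $D$ be the outer function with $|D|^2=w$ and $D(0)>0$. Let $\mathcal B$ be the set of functions $\psi$ on the circle with real Fourier coefficients $\hat\psi(j)$ and $|\psi|\le w$. Define
$$L_m(\psi)(x)=\kappa(x)\,S\big(m\theta+\arg\psi(e^{\mathrm i\theta})\big),\qquad \kappa=\frac{2\pi f_0\sqrt{1-\chi^2}}{\chi'},$$
where $S$ is the $2\pi$-periodic sawtooth with $S(y)=y/(2\pi)-1/2$ on $[0,2\pi)$. Note that $\kappa=2w/\varpi$.

**Theorem 1.** *Assume Conditions 1 and 2. There are integers $m=m_n$, with $m\sim\log n/\log\log n$ in case (N) and $m\sim\log n/(2\log(1/q))$ in case (A), such that $m\sup_J|\hat F_G-F_0|\le C$ with probability tending to one.*

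*Moreover, every subsequence has a further subsequence and a measurable map $\gamma\mapsto\psi_\gamma$ from $\mathbb R^{\mathbb Z}$ to $\mathcal B$, with $\psi_{-\gamma}=-\psi_\gamma$, for which the following holds. For every $r$, conditionally independent posterior draws $G_1,\dots,G_r$ can be coupled with independent standard Gaussian sequences $\xi,\eta_1,\dots,\eta_r$ so that $|\psi_{\xi+\eta_l}|=w$ almost surely and*
$$\int_J\big|m(\hat F_{G_l}-F_0)-L_m(\psi_{\xi+\eta_l})\big|\,dx\xrightarrow{\ \mathrm P\ }0,\qquad l=1,\dots,r .$$

The sequences $\xi$ and $\eta_l$ represent the data and the posterior draw, as the two Brownian motions do in [9].

*Proof.* **Step 1: reduction.** Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(G_0)$. Put $v_t=k(\cdot-t)/g_0$ and $\mathcal K\nu=\int v_t\,d\nu(t)$. By [8, Proposition G.10], $G=V_nG'+(1-V_n)\mathbb B_n$ for independent $V_n\sim\mathrm{Be}(|\alpha|,n)$, $G'\sim\mathrm{DP}(\alpha)$ and $\mathbb B_n\sim\mathrm{DP}(n\mathbb G_n)$. The functional $\mathbb W=\sqrt n(\mathbb B_n-G_0)$ satisfies $\mathrm E\,\mathbb W(h)^2\le2\|h\|^2$. Define
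$$\mathbb M(F)=\sqrt n\,\mathbb W(u)-\tfrac n2\|u\|^2,\qquad u=\mathcal K(F-F_0).$$

Let $\mathcal F_n$ be the set of finite measures on $J$ with $\|u\|\le n^{-2/5}$. By Lemma 2, $\hat F_G\in\mathcal F_n$ with probability tending to one, and
$$\mathbb M(\hat F_G)\ge\sup_{\mathcal F_n}\mathbb M-O_P(n^{-0.08}). \tag{2.1}$$
By (A.1) or (B.1), membership of $\mathcal F_n$ gives
$$\max_{j\le 2m/3}|c_j(\hat F_G-F_0)|\le n^{1/3-2/5+o(1)}. \tag{2.2}$$
The uniform bound now follows from Lemma 3.

In each case we will choose nonrandom orthonormal functions $e_i$, depending on $n$, such that for fixed $i$
$$\langle e_i,1\rangle\to0,\qquad G_0e_i^4=o(n). \tag{2.3}$$
Put $\xi_i^n=\sqrt n(\mathbb G_n-G_0)e_i$ and $\eta_i^n=\sqrt n(\mathbb B_n-\mathbb G_n)e_i$. Represent $\mathbb B_n$ by normalized exponential weights. Lyapunov's theorem shows that $\xi^n$, and $\eta^n$ given the data, have standard Gaussian finite-dimensional limits. Skorokhod's theorem supplies the coupling.

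It suffices to treat one draw. We may argue along outcomes on which $\gamma^n=\xi^n+\eta^n\to\gamma$ coordinatewise, the $O_P(1)$ terms are bounded, and the $o_P(1)$ terms tend to zero.

Say that measures $F_n$ have *profile* $\psi$ if $c_{m+j}(F_n-F_0)\to\hat\psi(j)$ for all $j\in\mathbb Z$. By (2.2), $\mu_{\hat F_G}\to\mu_{F_0}$ weakly. Hence each weak limit of $\zeta^{-m}\mu_{\hat F_G}$ has a density in $\mathcal B$. Since $c_{m+j}(F_0)\to0$, every subsequence of $\hat F_G$ has a further subsequence with a profile in $\mathcal B$. By Lemma 3, it remains to show that this profile is a function $\psi_\gamma$ of $\gamma$ alone, odd in $\gamma$, and of modulus $w$.

**Step 2: case (N).** Lemma 8 gives the expansion
$$\mathbb M(F)=\text{const}-\tfrac12\mathcal P(F)+A_n\gamma_0^ny_0-\tfrac12A_n^2y_0^2+B_n\gamma_1^ny_1+o_P(B_n). \tag{2.4}$$
Here $\mathcal P\ge0$ is convex, $y_0,y_1$ are linear in $F-F_0$, and $n^{-0.08}\ll B_n\ll A_n$. Choose the subsequence so that $A_n\to A\in[0,\infty]$. Almost surely $\gamma_0\gamma_1\neq0$.

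By Lemmas 4 and 8(b), for each $b\in H^\infty$ with real coefficients and $|b|\le1$, there are competitors in $\mathcal F_n$ with $\mathcal P=0$ and profile $D^2b$. Comparison in (2.1) with any of them gives $\mathcal P(\hat F_G)=O(1+A_n^2)$. By Lemma 8(c), a profile of $\hat F_G$ therefore lies in $H^\infty$. As $D$ is outer, it also has the form $D^2b$ with $b\in H^\infty$ and $|b|\le1$. For any such profile,
$$y_0\to D(0)^2b(0),\qquad y_1\to D(0)^2b'(0)+c\,b(0),$$
with $c$ depending only on $D$.

Divide (2.4) by $A_n(1+A_n)$ and compare with constant functions $b$. For the profile of $\hat F_G$ this forces $b(0)=b_0$, the point of $[-1,1]$ nearest to $\gamma_0/(AD(0)^2)$. This means $b_0=\operatorname{sign}\gamma_0$ if $A=0$, and $b_0=0$ if $A=\infty$. If $|b_0|=1$, then $b$ is constant.

Otherwise put $s=\operatorname{sign}\gamma_1$. For small $\delta>0$, take the two competitors associated with
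$$\frac{b_0\pm\delta+s\zeta}{1+(b_0\pm\delta)s\zeta}.$$
For large $n$, a convex combination of them has exactly the same $y_0$ as $\hat F_G$, and still has $\mathcal P=0$. Comparing with it, dividing by $B_n$ and letting $\delta\to0$ gives $sb'(0)\ge1-b_0^2$. This is the case of equality in the Schwarz–Pick lemma. In all cases, the profile is therefore
$$\psi_\gamma=D^2\,\frac{b_0+s\zeta}{1+b_0s\zeta},\qquad s=\operatorname{sign}\gamma_1, \tag{2.5}$$
which is odd in $\gamma$ and has modulus $w$.

**Step 3: case (A).** Use the numbers $\sigma_j$ and functions $h_j$ of Lemma 6. Let $m$ be the largest $j$ with $\sqrt n\sigma_j\ge1$, and put $s_j=\sqrt n\sigma_{m+j}$ for $j\ge-m$. Fix $q_1\in(q,1)$. Then $s_j\lesssim q_1^j$ for $j\ge0$, and $s_j\gtrsim q_1^j$ for $j<0$.

Let $e_{-m},e_{-m+1},\dots$ be the Gram–Schmidt orthonormalization of $h_0,h_1,\dots$. Lemma 6 gives $\sup|e_i|\lesssim\sum_{j\le m+i}\sigma_j^{-0.05}=O(n^{0.025})$. Since $1=\mathcal KF_0$, it also gives $\langle e_i,1\rangle=O(\sigma_{m+i})$. Thus (2.3) holds.

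The matrix $R^n_{ij}=\langle e_i,h_{m+j}\rangle/\sigma_{m+j}$ is upper triangular. By (B.1), it and its inverse are bounded on $\ell^2$ uniformly in $n$. By triangularity, the same holds for its restriction to any interval of indices. Choose the subsequence so that $s_0\to A$ and $R^n\to R$ entrywise. The bounds pass to $R$.

With $y_j=s_jc_{m+j}(F-F_0)$, we have $\mathbb M=\text{const}-\mathcal Q_n/2$, where
$$\mathcal Q_n(F)=\sum_{i<0}\big(\gamma_i^n-(R^ny)_i\big)^2+\sum_{i\ge0}\big((R^ny)_i^2-2\gamma_i^n(R^ny)_i\big).$$
Define $\mathcal Q(\psi)$ on $\mathcal B$ by the same formula, using $\gamma$, $R$ and $y_j(\psi)=Aq^j\hat\psi(j)$. Let $\mathcal Q^K$ omit the terms $i<-K$. The sum $\sum_i(\gamma_i^n)^2/(1+i^2)$ is $O_P(1)$, and $(R^ny)_i=O(q_1^i)$ for $i\ge0$. Dominated convergence and Fatou's lemma therefore give
$$\liminf\mathcal Q_n(\hat F_G)\ge\mathcal Q(\psi)\quad\text{if }\hat F_G\text{ has profile }\psi. \tag{2.6}$$

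Conversely, let $\psi\in\mathcal B$ satisfy $\|(y_j(\psi))_{j\ge-K}\|_2=O(K)$. This holds if $\psi=0$ or if $\mathcal Q(\psi)<\infty$. For large $K$ and $\delta=q_1^{K/2}$, we construct $F_n\in\mathcal F_n$ with
$$\limsup\mathcal Q_n(F_n)\le\mathcal Q^K(\psi)+O(K^2\delta). \tag{2.7}$$

Put $d_j=\zeta^j-\zeta^{\,j\bmod2}$, so that $|d_j|\le(|j|+1)|\sin\theta|$. The function $t_K=\sum_{j<-K}\hat\psi(j)d_j$ satisfies $|t_K|\le\delta w$ and $\psi-t_K\in\zeta^{-K}H^\infty$. Apply Lemma 4 to $(1-\delta)(\psi-t_K)$, and mix the resulting measures with $F_0$, giving $F_0$ weight $\delta$. The mixture has $y_j=0$ for $j<-K$. Its other coordinates are eventually within $O(K\delta)$ of those of $\psi$ in $\ell^2$.

Extend these other coordinates to a vector $y'$ by solving $(R^ny')_i=\gamma^n_i$ for $i<-K$. The bounds on $R^n$ give $|y'_j|\lesssim|j|$ for $j<-K$. On the circle, add to the mixture the signed density
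$$2\operatorname{Re}\sum_{-m\le j<-K}(y_j'/s_j)\,\zeta^md_j,$$
with the term $j=-m$ halved. Its modulus is at most $CK^2q_1^K|\sin\theta|\le\delta w$, so the result is a nonnegative measure $F_n$. The coordinates of $F_n$ equal $y'$, except for changes of size $O(\delta)$ at $j=0,1$. Also $\|\mathcal K(F_n-F_0)\|^2=O(m^3/n)$. This proves (2.7).

By (2.1), (2.6) and (2.7), every profile of $\hat F_G$ minimizes $\mathcal Q$ on $\mathcal B$, and the minimum is finite. The minimizer $\psi_\gamma$ is unique by strict convexity, and hence measurable in $\gamma$. It is odd because $\mathcal B=-\mathcal B$.

Finally, let $\varepsilon=\gamma-Ry(\psi_\gamma)$, which is square summable over negative indices. For $h\in\zeta^{-K}H^\infty$ with $\psi_\gamma+h\in\mathcal B$, minimality gives
$$\sum_{j\ge-K}\lambda_j\hat h(j)\le0,\qquad \lambda_j=q^j(R^{\mathsf T}\varepsilon)_j=O\big((1+|j|)q^j\big).$$
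If all these $\lambda_j$ vanished, then $R^{\mathsf T}\varepsilon\in\ell^2$. The bounds on the restrictions of $R$ to $(-\infty,j]$ would give $\varepsilon\in\ell^2$, and so $\sum_{i\ge0}\gamma_i^2<\infty$, an event of probability zero. Lemma 5, with $t=t_K$, now gives $|\psi_\gamma|=w$. In both cases we set $\psi_\gamma=0$ on the excluded null set. ∎

Changing $\psi$ to $-\psi$ moves the sawtooth by half a period, which reverses its sign. We combine this with two standard facts: the Lipschitz property of Gaussian smoothing on the probit scale (cf. [2]) and the Gaussian isoperimetric inequality [3]. Let $\Phi$ be the standard normal distribution function.

**Lemma 1.** *Let $\xi,\eta$ be independent standard Gaussian sequences. Let $E$ be a measurable set that almost surely contains exactly one of $\pm(\xi+\eta)$. Then $p(\xi)=\mathrm P(\xi+\eta\in E\mid\xi)$ satisfies $\mathrm P(u\le p(\xi)\le1-u)\ge1-2u$ for $0<u<1/2$.*

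*Proof.* We have $p(-\xi)=1-p(\xi)$ almost surely, so $\{p\le1/2\}$ has probability at least $1/2$. The Neyman–Pearson lemma gives $\Phi^{-1}(p(\xi+h))\le\Phi^{-1}(p(\xi))+\|h\|_2$ for $h\in\ell^2$. By isoperimetry, enlarging a set of probability at least $1/2$ by an $\ell^2$ ball of radius $t$ gives probability at least $\Phi(t)$. Thus $\mathrm P(p\le\Phi(t))\ge\Phi(t)$. The lower tail follows by symmetry. ∎

**Theorem 2.** *Assume Conditions 1 and 2, and let $0<\tau<1$.*

*(a) The lengths satisfy $\sup_x|I_{n,\tau}(x)|=O_P(1/m)$, and*
$$\int_J\Big(1-\tau-\mathrm P\big(F_0(x)\in I_{n,\tau}(x)\big)\Big)_+dx\to0 .$$

*(b) In case (N), there are a set $\mathcal N\subset\mathbb N$ of logarithmic density one and events $\mathcal E_n$ with $\mathrm P(\mathcal E_n)\to1-\tau$ such that, as $n\to\infty$ in $\mathcal N$,*
$$\int_J\mathrm P\big(\{F_0(x)\in I_{n,\tau}(x)\}\,\triangle\,\mathcal E_n\big)\,dx\to0,$$
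$$\int_J\Big|\,m|I_{n,\tau}(x)|-\pi f_0(x)\sqrt{a^2-x^2}\;\mathbf 1_{\mathcal E_n}\Big|\,dx\xrightarrow{\ \mathrm P\ }0 .$$

*Proof.* (a) The length bound follows from the first claim of Theorem 1. For coverage, it suffices to work along the subsequences of that theorem. Put $p_n(x)=\Pi(\hat F_G(x)\le F_0(x)\mid Z_1,\dots,Z_n)$. The interval covers whenever $\tau/2<p_n(x)<1-\tau/2$.

Let $E_{n,x}=\{\gamma:\operatorname{Im}(\zeta^m\psi_\gamma(\zeta))>0\}$, with ties decided by the sign of $\gamma_0$. Lemma 1 applies to $\tilde p_n(x)=\mathrm P(\xi+\eta\in E_{n,x}\mid\xi)$. Apart from ties, $E_{n,x}$ is the set where $L_m(\psi_\gamma)(x)<0$.

By the Riemann–Lebesgue lemma, $m\theta+\arg\psi_\gamma$ becomes equidistributed modulo $2\pi$ as a function of $\theta$. So $L_m(\psi_\gamma)$ stays away from zero outside a set of arbitrarily small measure. Theorem 1 then shows that the events $\{\hat F_{G_l}(x)\le F_0(x)\}$ and $\{\xi+\eta_l\in E_{n,x}\}$ differ on a set of vanishing $\mathrm P\otimes dx$ measure.

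Intersecting over $l\le r$ gives $\int_J|\mathrm Ep_n^r-\mathrm E\tilde p_n^r|\,dx\to0$ for every $r$. By polynomial approximation, $\int_J|\mathrm Eh(p_n)-\mathrm Eh(\tilde p_n)|\,dx\to0$ for continuous $h$. Choose $\mathbf 1_{[u,1-u]}\le h\le\mathbf 1_{(\tau/2,1-\tau/2)}$, apply Lemma 1, and let $u\downarrow\tau/2$.

(b) Take $\mathcal N$ from Lemma 8(d), so that only $A=0$ and $A=\infty$ occur. Let $\iota=0$ if $A_n<1$, and $\iota=1$ otherwise. Then (2.5) reads $\psi_\gamma=\operatorname{sign}(\gamma_\iota)\zeta^\iota D^2$.

The posterior probability of $\{\gamma^n_\iota>0\}$ is $\Phi(\xi^n_\iota)+o_P(1)$. Hence the Lévy distance between the posterior law of $m(\hat F_G-F_0)(x)$ and the law on the two points $L_m(\pm\zeta^\iota D^2)(x)$, with weights $\Phi(\pm\xi_\iota^n)$, tends to zero in $\mathrm P\otimes dx$ measure. These points are $\kappa(x)/2$ apart. As in (a), they have opposite signs and stay away from zero outside a small set.

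Let $\mathcal E_n=\{\tau/2<\Phi(\xi^n_\iota)<1-\tau/2\}$, and note that $\Phi(\xi_\iota^n)$ is asymptotically uniform. On $\mathcal E_n$ the two posterior quantiles approach different points, and off $\mathcal E_n$ they approach the same point. Together with the uniform length bound, this proves both claims. ∎

For $\tau<1/2$, no interval with coverage $1-\tau$ under every distribution on $J$ has length of smaller order. Indeed, apply Lemmas 4 and 3 with $\psi=\pm D^2$ and $2m$ in place of $m$. After normalization we obtain distributions $F^\pm$ with $n\|\mathcal K(F^\pm-F_0)\|^2\to0$ and $m|F^+-F^-|\to\kappa/4$ in $L^1(J)$. The three sampling laws merge in total variation. Under $F_0$, such an interval therefore contains both $F^+(x)$ and $F^-(x)$ with probability at least $1-2\tau-o(1)$.

## 3 Unknown support

For normal noise, $J$ can be estimated accurately enough from the same sample. Let $N=\lfloor\log n/(8\log\log n)\rfloor$ and $\hat M_j=\mathbb G_n\mathrm{He}_j$, where $\mathrm{He}_j$ are the monic Hermite polynomials. Let $\hat x_-$ and $\hat x_+$ be the extreme roots of
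$$\det(\hat M_{i+j+1}-x\hat M_{i+j})_{0\le i,j<N}=0,$$
and let $x_N$ be the largest zero of the $N$th Legendre polynomial. Let $\hat J$ be the interval with centre $(\hat x_-+\hat x_+)/2$ and half-length $(\hat x_+-\hat x_-)/(2x_N)-N^{-5/2}$. If this does not define an interval, choose $\hat J$ arbitrarily.

**Theorem 3.** *Assume Conditions 1 and 2(N), with $f_0$ Lipschitz on $J$. Theorems 1 and 2 remain true when (1.1) is taken over distributions on $\hat J$.*

*Proof.* By (A.1), the $\hat M_j$ with $j<2N$ estimate the moments of $F_0$ with error $O_P(n^{-3/8+o(1)})$. The true Hankel matrix and its inverse have norms at most $C^N=n^{o(1)}$. So $\hat x_\pm$ are within $O_P(n^{-1/4})$ of the extreme values of $F_0(xp^2)/F_0(p^2)$ over polynomials of degree less than $N$.

For a weight $f$ on $[-1,1]$, put $\delta_N(f)=\min_{\deg p<N}\int(1-x)p^2f/\int p^2f$. If $f,\tilde f$ are positive and Lipschitz, and are normalized to agree at $1$, then for some integer $L$
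$$(1-C(1-x))\tilde f\le\big(\tfrac{1+x}2\big)^{2L}f\le\tilde f .$$
Multiplying the minimizer for $\tilde f$ by $(1+x)^L$ gives $\delta_{N+L}(f)\le\delta_N(\tilde f)/(1-C\delta_N(\tilde f))$. Apply this in both directions to the rescaled $f_0$ and the constant weight. For the latter, $\delta_N=1-x_N=cN^{-2}+O(N^{-3})$ [20]. We obtain $\hat x_\pm=\pm ax_N+O_P(N^{-3})$. Thus, with probability tending to one, $\hat J\subset J$ and $|J\setminus\hat J|=O(m^{-5/2})$.

The maximizer is then still a measure on $J$, and we need only move the competitors of Step 2 into $\hat J$. Before applying Lemma 8(b), mix the measures from Lemma 4 with $F_0$, giving $F_0$ weight $m^{-1/4}$. Each competitor $F$ then satisfies $F\ge m^{-1/4}F_0/2$, and $Fp\le2F_0p$ for polynomials $p\ge0$ on $J$ of degree less than $m$. Take for $p$ a squared Legendre reproducing kernel at an endpoint. Markov's inequality for polynomials then gives $F(J\setminus\hat J)\lesssim m^{-2}$.

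Now let $p$ have degree at most $4m$, with $p\ge0$ on $\hat J$ and $\int_J|p|=1$. The Nikolskii and Markov inequalities give $\sup_J|p|\lesssim m^2$ and $\sup_J|p'|\lesssim m^4$. Hence $\int_{\hat J}p\to1$ and $p\ge-Cm^{3/2}$ on $J$, so
$$Fp\ge cm^{-1/4}-Cm^{-1/2}\ge0 .$$
By fact (R) of Appendix A, some measure on $\hat J$ has the same moments as $F$ up to order $4m$. By the expansion in Lemma 2, this replacement changes $\mathcal KF$ by $n^{-2+o(1)}$ in norm and $\mathbb M$ by $O_P(n^{-1})$. Lemma 2 again gives $\hat F_G\in\mathcal F_n$, and all comparisons in Step 2 remain valid. ∎

## 4 Conclusion

For the noise laws of Condition 2 and signals satisfying Condition 1, the projected Dirichlet posterior gives valid intervals at most points without calibration. The error is a discretization error, which the posterior does not reproduce. Coverage holds because the posterior randomizes the sign of that error.

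We have not treated a single prescribed point $x$, unbounded supports, or projection onto an interval larger than the support. The approximations improve with $m$, which grows slowly, and we make no claim about moderate sample sizes.

## Appendix A. Complementary results

*Framework.* Probabilities refer to the joint law of the data and the posterior draws. In (1.1), any measurable maximizer may be used. Measures are nonnegative unless called signed, and $Fh=\int h\,dF$. We use the following representation theorem [15].

**(R)** Let $U$ be a finite-dimensional space of continuous functions on a compact set, containing a strictly positive function. A linear functional on $U$ that is nonnegative on nonnegative functions is integration against a finite measure.

**Lemma 2.** *Put $\mathcal L(F)=G\log(1+u)-G_0u$, with $u=\mathcal K(F-F_0)$. Then $\hat F_G$ maximizes $\mathcal L$ over finite measures on the interval used in (1.1). Moreover $\sup_{\mathcal F_n}|n\mathcal L-\mathbb M|=O_P(n^{-0.08})$ and, with probability tending to one, $n\mathcal L\le-n^{1/5}/4$ outside $\mathcal F_n$.*

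*Proof.* Multiplying a probability measure by $c$ adds $\log c-c+1\le0$ to $\mathcal L$. This proves the first claim.

In case (N), put $\ell=\log(g_0/k)$, $h_j=e^{-\ell}\mathrm{He}_j/j!$ and $\nu_j=\int t^jd\nu$. Then $\mathcal K\nu=\sum\nu_jh_j$. The identity $\mathrm{He}_j(z)=\mathrm E(z+\mathrm iY)^j$ bounds the $L^p(G_0+\alpha)$ norm of $\mathrm{He}_j$ by $C_p^{j+1}\sqrt{j!}$. Since $e^{-\ell}\lesssim e^{a|z|}$, that of $h_j$ is at most $C_p^{j+1}/\sqrt{j!}$. Also
$$|\nu_j|=|\langle\mathcal K\nu,\mathrm{He}_j\rangle|\le C^{j+1}\sqrt{j!}\,\|\mathcal K\nu\|. \tag{A.1}$$
Set $b_j=C^{j+1}j!^{0.45}$.

In case (A), take $h_j$ from Lemma 6, $\nu_j=c_j(\nu)$ and $b_j=C\sigma_j^{-0.9}$. In both cases, for every finite $p$,
$$|\nu_j|\le b_j\|\nu\|_{TV}^{0.1}\|\mathcal K\nu\|^{0.9},\qquad\sum_jb_j\|h_j\|_{L^p(G_0+\alpha)}<\infty . \tag{A.2}$$

Let $\epsilon=n^{-2/5}$. On $\mathcal F_n$ the mass $1+G_0u$ is near one, so $1+u\gtrsim e^{-2a|z|}$ in case (N) and $1+u\gtrsim1$ in case (A). By (A.2), $|u|\lesssim\epsilon^{0.9}\sum b_j|h_j|$. Termwise summation gives, uniformly on $\mathcal F_n$, $\mathbb W(u)=O_P(\epsilon^{0.9})$ and $\mathbb W(u^2)=O_P(\epsilon^{1.8})$.

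Use $|\log(1+u)-u+u^2/2|\le|u|^3/\min(1,1+u)$ and $nV_n=O_P(1)$. This yields
$$n\mathcal L-\mathbb M=O_P(\sqrt n\,\epsilon^{1.8}+n\epsilon^{2.7}+\epsilon^{0.9})=O_P(n^{-0.08}).$$
Where $\|u\|=\epsilon$, we have $\mathbb M=-n^{1/5}/2+O_P(n^{0.14})$. Concavity and $\mathcal L(F_0)=0$ give the last claim. ∎

**Lemma 3.** *Let $F_m$ be measures on $J$ with $\max_{j\le2m/3}|c_j(F_m-F_0)|=o(m^{-2})$. Then $m\sup_J|F_m-F_0|\le C$ eventually. If they also have a profile $\psi$ with $|\psi|=w$, then $m(F_m-F_0)-L_m(\psi)\to0$ in $L^1(J)$.*

*Proof.* After rescaling by $1+o(m^{-2})$, assume $c_0(F_m-F_0)=0$. Put $\Delta_m(\theta)=m\int_{[-a,x]}\varpi\,d(F_m-F_0)$ and extend it to an odd periodic function. Then $d\Delta_m=-2m\,d(\mu_{F_m}-\mu_{F_0})$. So $\Delta_m-Cm\theta$ is decreasing, and the Fourier coefficients of $\Delta_m$ of order at most $2m/3$ have absolute sum $o(1)$.

Boundedness follows by the Erdős–Turán smoothing argument. Choose $L$ so that the Fejér kernel of degree $\lfloor2m/3\rfloor$ has mass at least $3/4$ on $[-L/m,L/m]$. Let $M=\sup|\Delta_m|$, and suppose $M>2CL$. On some interval of length $2L/m$ we have $\Delta_m\ge M-2CL$. Convolving at its centre gives $\frac34(M-2CL)-\frac14M\le o(1)$, so $M$ is bounded.

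Thus $\Delta_m\to0$ weakly, and integration by parts gives $m(F_m-F_0)=\Delta_m/\varpi+o(1)$ uniformly. It remains to prove that $\Delta_m-2wS(m\theta+\arg\psi)\to0$ in measure.

Let $p_m$ be Fejér means of $\psi/w$, of sufficiently slowly increasing order. Then $|p_m|\le1$, $p_m\to\psi/w$ a.e., $\sup|p_m'|=o(m)$, and by the profile assumption
$$\int(1-\operatorname{Re}\zeta^mp_m)\,d\mu_{F_m}\to0 .$$
The integrand is nonnegative. By Fubini's theorem, any subsequence has a further one along which the integral over $|\theta-\theta_0|\le L/m$ is $o(1/m)$, for a.e. $\theta_0$ and all $L$.

Fix such a $\theta_0$. Take a subsequence along which $m\theta_0+\arg\psi(e^{\mathrm i\theta_0})\to\phi$ modulo $2\pi$ and, by Helly's theorem, $\Delta_m(\theta_0+y/m)\to\Delta(y)$. Then $d\Delta$ is $w(\theta_0)\,dy/\pi$ minus a measure on the lattice $2\pi\mathbb Z-\phi$. So $\Delta-2w(\theta_0)S(\phi+\cdot)$ is bounded and constant on each lattice cell.

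Both terms of this difference annihilate Schwartz functions $h$ with spectrum in $(-2/3,2/3)$. Choose $h$ so that the Fourier transform of $h*\mathbf 1_{[0,2\pi]}$ has integer translates summing to a nonzero constant. This is possible because the transform of the indicator has no zero in $(-1,1)$. A translate of $h$ then has nonzero integral over one prescribed cell and zero integral over all others. Hence $\Delta=2w(\theta_0)S(\phi+\cdot)$ off the lattice.

This gives the desired convergence at $\theta_0$ whenever $\phi\ne0$ modulo $2\pi$. By equidistribution, phases within $\delta$ of zero occur on a set of limiting measure $O(\delta)$. ∎

**Lemma 4.** *For $\psi\in\mathcal B\cap\zeta^{-K}H^\infty$, there are measures $F_m$ on $J$ with profile $\psi$ and $c_j(F_m-F_0)=0$ for $0\le j<m-K$.*

*Proof.* Shifting $m$, assume $K=0$. Choose an even trigonometric polynomial $0\le w_1\le w$ with $\int\log(w/w_1)<\epsilon$. One can take $\sin^2\theta$ times an approximation from below to a truncation of $w/\sin^2\theta$. Its outer function $D_1$ is a real polynomial. The function $\psi_1=(1-\epsilon)\psi D_1^2/D^2$ lies in $H^\infty$ and tends to $\psi$ in $L^2$ as $\epsilon\to0$.

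The quotient $b=\psi_1/w_1$ has modulus at most $1-\epsilon$. It is an $H^\infty$ function times the continuous function $D_1/\overline{D_1}$. So $b=b_1+b_2$, with $|b_2|\le\epsilon/4$ and $b_1\in\zeta^{-d}H^\infty$ for some $d$.

Let $p$ be a polynomial in $\zeta$ of degree at most $5m/4$. Write $P=pD_1=P_1+P_2$, where $P_1$ collects the terms of degree at most $2m/3$. For large $m$, comparison of frequencies gives $\int|P|^2\zeta^mb_1=\int P_1\overline{P_2}\,\zeta^mb_1$. Therefore
$$2\Big|\int|p|^2\zeta^m\psi_1\Big|\le2\big(1-\tfrac{3\epsilon}4\big)\|P_1\|_2\|P_2\|_2+\tfrac\epsilon2\|P\|_2^2\le\|P\|_2^2\le\int|p|^2w .$$
By the Fejér–Riesz theorem and (R), some measure on the circle has the same Fourier coefficients as $w+2\operatorname{Re}(\zeta^m\psi_1)$ up to order $5m/4$. Symmetrize it, transfer it to $J$, and let $\epsilon\to0$ slowly. ∎

The next lemma adapts the duality method for extremal problems in $H^\infty$ [7, Chapter IV].

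**Lemma 5.** *Let $\psi,t\in\mathcal B$, with $|t|\le w/2$ and $\psi-t\in\zeta^{-K}H^\infty$. Let $(\lambda_j)_{j\ge-K}$ be real, exponentially decaying and not all zero. Suppose that $\sum\lambda_j\hat h(j)\le0$ whenever $h\in\zeta^{-K}H^\infty$ and $\psi+h\in\mathcal B$. Then $|\psi|=w$ a.e.*

*Proof.* All functions below have real Fourier coefficients. Put $b=\zeta^K\psi/D^2$, $b_*=\zeta^Kt/D^2$ and $\varphi=\zeta^{-K}D^2\sum\lambda_j\zeta^{-j}$. Since $D$ is outer, $b-b_*\in H^\infty$. The minimax theorem on the weak-star compact unit ball of $L^\infty$ and the hypothesis give
$$\inf_{h\in\zeta H^\infty}\Big(\|\varphi+h\|_1-\int b(\varphi+h)\Big)=\max_{|\tilde b|\le1,\ \tilde b-b\in H^\infty}\int(\tilde b-b)\varphi=0 .$$
Let $\varphi_l=\varphi+h_l$ be a minimizing sequence. Since $\int b\varphi_l=\int b_*\varphi_l+\int(b-b_*)\varphi$ and $|b_*|\le1/2$, it is bounded in $L^1$. Also $\int(1-|b|)|\varphi_l|\to0$.

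Suppose $|b|<1$ on a set of positive measure. Then $\int_E|\varphi_l|\to0$ for some $E$ of positive measure. Each $\varphi_l$ is bounded and analytic in a fixed annulus $r<|\zeta|<1$, and they are uniformly bounded on its inner circle. Subharmonicity of $\log|\varphi_l|$ and Jensen's inequality give $\varphi_l\to0$ locally uniformly in the annulus.

So $\hat\varphi(j)=0$ for $j\le0$, and $h\mapsto\sum\lambda_j\hat h(j)$ vanishes on $\zeta^{-K}D^2H^\infty$. This space is dense in $\zeta^{-K}H^2$, a contradiction. ∎

## Appendix B. Analysis of the integral equation

We collect the properties of $\mathcal K$, beginning with case (A). Put $\beta=1$ for logistic noise.

**Lemma 6.** *In case (A) there are $\chi,\varpi,q$ as in Section 2 such that, with $\sigma_j=(1+j)^\beta q^j$, all signed measures $\nu$ on $J$ satisfy*
$$\|\mathcal K\nu\|^2\asymp\sum_j\sigma_j^2c_j(\nu)^2. \tag{B.1}$$
*Moreover $\mathcal K\nu=\sum_jc_j(\nu)h_j$, with $\sup|h_j|\lesssim\sigma_j^{0.95}$.*

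*Proof.* Let $d=\pi$ for logistic noise and $d=1$ for Student noise. Then $|\hat k(s)|\asymp(1+|s|)^\beta e^{-d|s|}$. Put $\|\nu\|_*^2=\int|\hat k\hat\nu|^2$ and $\Sigma=\{|\operatorname{Im}z|<d\}$.

By Plancherel's theorem, $\|\cdot\|_*$ is equivalent to the dual norm of the space $\mathcal H(\Sigma)$ of analytic functions with squared norm $\int_\Sigma|h|^2\operatorname{dist}(\cdot,\partial\Sigma)^{2\beta-1}$. For $\beta=0$, use the Hardy–Smirnov space instead. Bounded analytic functions are multipliers of these spaces.

Since $g_0\asymp k$, we have $\|\mathcal K\nu\|^2\asymp\int(k*\nu)^2/k$. We evaluate this in the two cases.

- For logistic noise, $1/k=2+e^z+e^{-z}$, and the transforms of $e^{\pm z/2}k$ have modulus comparable to $|\hat k|$. So $\|\mathcal K\nu\|^2\asymp\sum_{|j|\le1}\|e^{jx/2}\nu\|_*^2$. Put $\varpi_0=\cosh^2(x/4)$.
- For Student noise, the integral is a squared Sobolev norm of order $\beta+1$ of $\hat k\hat\nu$. The weak derivatives of $\hat k$ up to this order are $O(\hat k)$. Leibniz's rule gives $\|\mathcal K\nu\|^2\asymp\sum_{j=0}^{\beta+1}\|x^j\nu\|_*^2$. Put $\varpi_0=(x^2+4)^{(\beta+1)/2}$.

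On $\Sigma$, each weight in these sums is a bounded analytic multiple of $\varpi_0$. Conversely, $\varpi_0$ is such a multiple of a linear combination of the weights. Hence $\|\mathcal K\nu\|\asymp\|\varpi_0\nu\|_*$.

Let $\Omega_q$ be the interior of the ellipse with foci $\pm1$ and sum of semi-axes $1/q$. Choose $q$ so that $[-1,1]$ has the same hyperbolic length in $\Omega_q$ as $J$ has in $\Sigma$. Then a conformal map $\chi:\Sigma\to\Omega_q$ takes $J$ increasingly onto $[-1,1]$. By Koebe's theorem and a change of variables, $h\mapsto(\chi')^{\beta+1/2}h\circ\chi$ is an isomorphism from $\mathcal H(\Omega_q)$ onto $\mathcal H(\Sigma)$.

The Joukowski substitution and Parseval's identity near the boundary show that $\sum a_jT_j$ has squared norm comparable to $\sum|a_j|^2/\sigma_j^2$ in $\mathcal H(\Omega_q)$. Duality gives (B.1), with $\varpi=\varpi_0(\chi')^{\beta+1/2}$.

Finally, $t\mapsto v_t(z)/\varpi(t)$ is analytic on $\Sigma$ and bounded on compact subsets, uniformly in real $z$. Its coefficients $h_j(z)$ in the basis $T_j(\chi)$ are therefore $O(q_1^j)$ for every $q_1>q$. ∎

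From now on the noise is normal. The function $\ell=\log(g_0/k)$ has $\ell'(z)=\mathrm E(X\mid Z=z)$. Thus $|\ell'|\le a$, $\ell'(\pm\infty)=\pm a$ and $0\le\ell''\le a^2$. Put $\Gamma(s,t)=\langle v_s,v_t\rangle$. For lists $\mathbf s,\mathbf t\in J^N$, define
$$\mathcal D_N(\mathbf s,\mathbf t)=\frac{\det[\Gamma(s_i,t_j)]}{\Delta(\mathbf s)\Delta(\mathbf t)},\qquad\rho_{\mathbf t}(x,y)=\frac{\mathcal D_{N+1}(\mathbf t\cup x,\mathbf t\cup y)}{\mathcal D_N(\mathbf t,\mathbf t)},\qquad\rho(\mathbf t)=\rho_{\mathbf t}(0,0).$$
Here $\Delta$ is the Vandermonde determinant, and repeated entries are treated by continuity. Let $P$ project onto the span of the $v_{t_i}$, and let $\omega(x)=\prod(x-t_i)$. The Schur complement formula reads
$$\langle(1-P)v_x,(1-P)v_y\rangle=\omega(x)\omega(y)\rho_{\mathbf t}(x,y). \tag{B.2}$$

**Lemma 7.** *The following hold uniformly in $i$, $\mathbf s,\mathbf t\in J^N$ and $x\in J$.*

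*(a) $\mathcal D_N>0$, $|\partial_{s_i}\log\mathcal D_N|\le2a$, and $\partial_{s_i}\log\mathcal D_N=N^{-1}\sum_jt_j+o(1)$ as $N\to\infty$.*

*(b) $\rho(\mathbf t\cup x)\asymp\rho(\mathbf t)/N$.*

*Proof.* (a) Let $\Xi$ be an $N\times N$ Hermitian matrix with density proportional to $e^{-\operatorname{Tr}\Xi^2/2}$, and put $M=\operatorname{diag}\mathbf s+\Xi$. We use two formulas recalled in [14]. The eigenvalues of $M$ have density $\det[k(z_l-s_i)]\Delta(\mathbf z)/(N!\,\Delta(\mathbf s))$. For Haar measure on the unitary group,
$$\int e^{\operatorname{Tr}(MU\operatorname{diag}\mathbf t\,U^*)}dU=C_N\frac{\det[e^{t_jz_l}]}{\Delta(\mathbf t)\Delta(\mathbf z)}.$$
Since $v_t(z)=e^{tz-t^2/2-\ell(z)}$, Andréief's identity gives
$$\mathcal D_N=C_N^{-1}e^{-|\mathbf t|^2/2}\,\mathrm E\Psi(M),\qquad\Psi(M)=e^{-\operatorname{Tr}\ell(M)}\int e^{\operatorname{Tr}(MU\operatorname{diag}\mathbf t\,U^*)}dU .$$

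The gradient $H=\nabla\log\Psi(M)$ is equivariant under unitary conjugation. Its operator norm is at most $2a$, and its trace is $\sum t_j-\operatorname{Tr}\ell'(M)$. Let $\mathrm P_{\mathbf s}$ be the law of $M$ tilted by $\Psi$. Then $\partial_{s_i}\log\mathcal D_N=\mathrm E_{\mathbf s}H_{ii}$. This proves the first two claims, for all real $\mathbf s$. Completing the square then gives
$$\mathrm E_{\mathbf s'}(d\mathrm P_{\mathbf s}/d\mathrm P_{\mathbf s'})^2\le\exp\big(\|\mathbf s-\mathbf s'\|_2^2+4a\|\mathbf s-\mathbf s'\|_1\big). \tag{B.3}$$

Fix $i,j$ and put $r=\lfloor\sqrt N\rfloor$. Some $r$ entries of $\mathbf s$ lie in an interval of length $2a/r$. Move these entries, and $s_i,s_j$, to a common point of that interval. The resulting list has $\|\mathbf s-\mathbf s'\|_1\le6a$, and $\mathrm P_{\mathbf s'}$ is invariant under unitary conjugation on the corresponding block.

A quadratic form of bounded operator norm has variance $O(1/r)$ at a uniform unit vector of that block. So $\mathrm E_{\mathbf s'}(H_{ii}-H_{jj})^2=O(1/r)$. By (B.3) and Cauchy–Schwarz, $\mathrm E_{\mathbf s}|H_{ii}-H_{jj}|=O(N^{-1/4})$. After averaging over $j$, it remains to show $\mathrm E_{\mathbf s}\operatorname{Tr}\ell'(M)=o(N)$.

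We have $|\log\Psi(M)-\log\Psi(0)|\le2a\sqrt N\|M\|_{HS}$. By Gaussian concentration, the tilting density has $L^2$ norm $e^{O(N^{3/2})}$. Without the tilt, the spectral distribution of $\Xi/\sqrt N$ leaves a given weak neighbourhood of the semicircle law with probability at most $e^{-cN^2}$ [1, Theorem 2.6.1]. So under $\mathrm P_{\mathbf s}$, the spectral distribution of $M/\sqrt N$ still tends to the semicircle law, uniformly in $\mathbf s,\mathbf t$. That law is symmetric and atomless, and $\ell'(\pm\infty)=\pm a$. The claim follows.

(b) By continuity, assume that the entries of $\mathbf t$ are distinct. Let $z_1,\dots,z_N$ have density proportional to $\det[e^{t_iz_l}]^2\prod_le^{-z_l^2/2-\ell(z_l)}$. This is the determinantal process with kernel $P(z,z')$, the kernel of $P$ relative to $G_0$. Hence
$$\operatorname{Cov}\Big(\sum z_l,\sum h(z_l)\Big)=\tfrac12\iint(z-z')(h(z)-h(z'))P(z,z')^2\,dG_0\,dG_0 .$$
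For $h(z)=z+\ell'(z)$, integration by parts in the direction $(1,\dots,1)$ shows that the left side equals $N$. Since $1\le h'\le1+a^2$, we get $\operatorname{Var}\sum z_l\asymp N$.

This variance also equals $\|(1-P)zP\|_{HS}^2$. Use $zv_t=\partial_tv_t+tv_t$, formula (B.2), and Cramer's rule for the inverse Gram matrix. The variance becomes
$$\sum_{i,j}\rho_{\mathbf t}(t_i,t_j)\frac{\mathcal D_{N-1}(\mathbf t\setminus t_i,\mathbf t\setminus t_j)}{\mathcal D_N(\mathbf t,\mathbf t)}\asymp N^2\frac{\rho(\mathbf t)}{\rho(\mathbf t\setminus t_N)},$$
where the comparison follows from (a). ∎

**Lemma 8.** *In case (N), there are integers $m\sim\log n/\log\log n$, numbers $m^{-1/4}\le A_n\lesssim m^{1/4}$ and $B_n\asymp A_n/\sqrt m$, an orthogonal projection $P$, orthonormal $e_0,e_1$ satisfying (2.3), and a random signed measure $\lambda$ with the following properties. Write $\mathcal P(F)=n\|P\mathcal K(F-F_0-\lambda)\|^2$ and $c_j=c_j(F-F_0)$.*

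*(a) Expansion (2.4) holds uniformly over measures of mass at most $2$, with $y_0=c_m+o(1)$ and $y_1=c_{m+1}-2c_m+c_{m-1}+o(1)$.*

*(b) With probability tending to one, for every $F^*$ with the same moments of order less than $m$ as $F_0$, there is $F\in\mathcal F_n$ with $\mathcal P(F)=0$ and $\|F-F^*\|_{TV}=o_P(1)$, uniformly in $F^*$. It satisfies $F\ge F^*/2$, and $Fp\le2F_0p$ for polynomials $p\ge0$ on $J$ of degree less than $m$.*

*(c) If $\mathcal P(F)=O_P(1+A_n^2)$ and $F(J)\le2$, then $\max_{j<m}|c_j|=o_P(1)$.*

*(d) The set $\mathcal N=\{n:|\log A_n|\ge\sqrt{\log m}\}$ has logarithmic density one.*

*Proof.* Let $\mathbf t$ list the zeros $t_i=a\cos\theta_i$ of $T_m(x/a)$, with associated projection $P$. Put $\varsigma_m=2^{1-m}a^m\rho(\mathbf t)^{1/2}$. Successive Chebyshev zeros interlace, so Lemma 7 gives $\varsigma_{m+1}/\varsigma_m\asymp m^{-1/2}$.

Let $m_n$ be the largest $m$ with $\sqrt n\varsigma_m\ge m^{-1/4}$, and put $A_n=\sqrt n\varsigma_{m_n}$. The stated orders of $m$ and $A_n$ follow. On the scale of $\log n$, the block $\{n:m_n=m\}$ has length $\log m+O(1)$, of which at most $4\sqrt{\log m}$ lies outside $\mathcal N$. This proves (d).

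*The expansion.* Adjoin to $\mathbf t$ the nodes $a,-a$ and then further distinct points of $J$. Let $e_0,e_1,\dots$ be the new Gram–Schmidt vectors, with suitable signs. By (B.2) and Lemma 7, uniformly on $J$,
$$\sqrt n\langle e_0,v_x\rangle=A_nT_m(x/a)(1+o(1)),\qquad\sqrt n\langle e_1,v_x\rangle=2B_n(x/a-1)T_m(x/a)(1+o(1)),$$
with $B_n\asymp A_n/\sqrt m$. After $j$ nodes have been adjoined, the residual of $v_x$ has norm at most $C\varsigma_m(C/\sqrt m)^j$. So the directions $e_j$ with $j\ge2$ contribute $O_P(A_n/m)$ to the linear part of $\mathbb M$. Those with $j\ge1$ contribute $O(B_n^2)$ to its quadratic part. Both contributions are $o_P(B_n)$.

Let $(v_i^*)$ be the basis dual to $(v_{t_i})$ in the range of $P$, and put $\lambda=n^{-1/2}\sum_i\mathbb W(v_i^*)\delta_{t_i}$. On that range, $\mathbb W(h)=\sqrt n\langle\mathcal K\lambda,h\rangle$. Completing the square proves (a). Also $n\|\mathcal K\lambda\|^2=O_P(m)$, so any $F$ of mass at most $2$ with $\mathcal P(F)=0$ lies in $\mathcal F_n$.

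By (B.2) and Lemma 7, $\|v_i^*\|^{-2}\asymp\omega'(t_i)^2m\rho(\mathbf t)$. That is,
$$n^{-1/2}\|v_i^*\|\asymp\frac{\sin\theta_i}{m}\cdot\frac1{A_n\sqrt m}. \tag{B.4}$$
The same calculation with $\pm a$ adjoined represents $e_0$ and $e_1$ as $\mathcal K\nu$, with $\|\nu\|_{TV}\le C^m\sqrt{m!}=n^{1/2+o(1)}$. By (A.2), their fourth moments are at most $n^{0.2+o(1)}$. Their means are $O(\varsigma_m)$ because $1=\mathcal KF_0$. This proves (2.3).

*The size of $\lambda$.* Project $v_{t_1}$ and $v_{t_i}$ orthogonally to the other $m-2$ vectors. The angle between the resulting lines equals the angle between the lines through $v_1^*$ and $v_i^*$. By (B.2) and Lemma 7(b), its squared sine is $O(1/m)$. The normalized $v_i^*$ thus differ, up to sign, by $O(m^{-1/2})$ from a single unit vector. Summing second moments gives $\max_i|\mathbb W(v_i^*)|/\|v_i^*\|=O_P(1)$.

Fejér's quadrature rule at the $t_i$ integrates polynomials of degree less than $m$ exactly over $J$. Its weights are
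$$\frac{2a}m\Big(1-2\sum_{1\le j\le m/2}\frac{\cos2j\theta_i}{4j^2-1}\Big)\ge\frac{2a}m\Big(\frac\pi2\sin\theta_i-\frac1m\Big)\ge\frac{a\sin\theta_i}m .$$
By (B.4) and Condition 1, there is therefore $\delta=o_P(1)$ with $|\lambda|p\le\delta F_0p$ for all polynomials $p\ge0$ on $J$ of degree less than $m$.

*Comparison of cones.* Let $U$ be the span of the functions $\Gamma(\cdot,t_i)$. Since $\mathcal D_m>0$, a nonzero element of $U$ has at most $m-1$ zeros in $J$, counted with multiplicity. An element with zeros $\mathbf s\in J^{m-1}$ is a multiple of $\prod(x-s_j)\,\mathcal D_m(\mathbf s\cup x,\mathbf t)$. By Lemma 7(a), the last factor is constant in $x$ up to $1+o(1)$.

An extreme ray of the cone of nonnegative elements of $U$ has $m-1$ zeros. Otherwise it could be perturbed in both directions by an independent element vanishing at its zeros to at least the same orders. The same holds for polynomials of degree less than $m$. Sum over extreme rays and enlarge $\delta$. Then each nonnegative $h\in U$ has a nonnegative polynomial $p$ of degree less than $m$ with $|h-p|\le\delta p$, and each such $p$ has such an $h$.

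*Proof of (b).* For such a pair, and $\delta$ small,
$$(F_0+\lambda)h-(1-4\delta)F^*h\ge\big(1-\delta-\delta(1+\delta)-(1-4\delta)(1+\delta)\big)F_0p\ge0 .$$
By (R), the left side equals $F'h$ for a measure $F'$. Taking $p=1$ shows that $F'$ has mass $O(\delta)$. The measure $F=(1-4\delta)F^*+F'$ agrees with $F_0+\lambda$ on $U$, which means $\mathcal P(F)=0$. Moreover $Fp\le Fh/(1-\delta)\le2F_0p$.

*Proof of (c).* Let $\lambda'$ be the signed measure on $\mathbf t$ that agrees with $F-F_0$ on $U$. Its atoms differ from those of $\lambda$ by at most $n^{-1/2}\|v_i^*\|\mathcal P(F)^{1/2}$. By (B.4), $\|\lambda'\|_{TV}=o_P(1)$. Apply the comparison of cones to $p=1+T_j(x/a)$ for $j<m$. ∎
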